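# The Inverse Problem for Fuzzy ISODATA and the Limits of Detecting Well-Separated Clusters from Memberships

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunn's fuzzy $k$-means process (exponent 2) was designed so that the presence or absence of compact well-separated (CWS) clusters could be seen in the membership values alone. We determine when this is possible. Let $X$ be a generic list of $n\ge 4kd$ points of $\mathbb R^d$, with $k\ge2$, and let $U$ be the exact membership matrix of any fixed point with distinct centers. The centers are not disclosed. We prove that $U$ determines $X$ up to similarity, among data sets in $\mathbb R^d$, if and only if $k>d$. For $2\le k\le d$ we construct open sets of data, each member of which shares its globally optimal fuzzy partition with a second data set, although the separation index is as large as we please for the first and as small as we please for the second. Even CWS clusters of equal size can be indistinguishable in this way from data having no CWS clusters. Finally, for widely separated clusters of comparable sizes, each with at least two points, the optimal partition determines the separation index within an asymptotic factor of 2, and this factor is best possible.

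## 1. Introduction

A hard partition of a data set does not reveal whether its classes are well separated. Dunn [1] introduced the fuzzy relative of ISODATA, now called fuzzy $c$-means, in order to obtain an output which would. His evidence was a series of planar experiments in which the limiting memberships were nearly 0 or 1 when CWS clusters were present, and became fuzzier as the separation decreased. Our concern here is with how far this idea can be carried. Allowing any computation whatever on the membership matrix, what can be learned about the data?

Dunn [2] went on to relate optimal fuzzy partitions to widely separated hard ones, and Bezdek [3] proposed the partition coefficient, a validity index computed from memberships only. Xie and Beni [4] objected that this index has no direct connection with the geometry of the data, and used the points and centers as well. The closest work to ours is that of Homenda and Penza [5]. For *known* centers, they describe the set of points having a given membership vector and characterize when it is a single point. In our problem the centers are unknown, and the points are coupled by the fixed point equations. The problem thus resembles the global rigidity of complete bipartite frameworks [6], except that only ratios of lengths are given. We borrow from Connelly [7] the idea of comparing two realizations through the differentials of their equations at a generic point.

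There are three regimes (Sect. 4). When $k\ge d+2$, the distances in a large generic data set are given, up to scale, by a formula in the memberships. When $k=d+1$, even known centers leave two positions for each point, and so $2^n$ candidates for the data. We show that the fixed point equations nevertheless determine both the shape of the centers and all $n$ choices. When $k\le d$, the data can be deformed without changing any membership.

In Sect. 5 we show that this last ambiguity affects the very property which the process was meant to signal, even at the global optimum. We also determine how much of the signal survives for balanced clusters. Sect. 6 gives an example which can be checked by hand.

## 2. Separation Indices and Fixed Points

Fix $d\ge1$ and $k\ge2$. A *data set* is a list $X=(x_1,\dots,x_n)$ of $n>k$ distinct points of $\mathbb R^d$. Two lists are *similar* if an isometry followed by a dilation carries one to the other, preserving labels. For a hard partition $P=\{X_1,\dots,X_k\}$ into non-empty classes, the indices of [1] are

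$$
\alpha(P)=\frac{\min_{j\ne l}\operatorname{dist}(X_j,X_l)}{\max_j\operatorname{diam}X_j},\qquad
\beta(P)=\frac{\min_{j\ne l}\operatorname{dist}(X_j,\operatorname{Co}X_l)}{\max_j\operatorname{diam}X_j},
$$

where Co denotes convex hull. Their maxima over $P$ satisfy $\bar\beta(X)\le\bar\alpha(X)$ and are continuous in $X$. The data consist of $k$ CWS clusters when $\bar\beta(X)>1$. At most one $k$-partition has $\alpha>1$, since of two such partitions the one with the smaller maximal diameter refines the other.

The fuzzy criterion is $\sum_{i,j}u_{ij}^2|x_i-v_j|^2$, where the rows of $U=(u_{ij})$ are probability vectors. Minimizing over $U$ for fixed centers $V=(v_1,\dots,v_k)$ leaves

$$
R_X(V)=\sum_i h(x_i;V),\qquad h(x;V)=\Big(\sum_j a_j(x)^{-1}\Big)^{-1},\qquad a_j(x)=|x-v_j|^2,
$$

with $h=0$ at the centers. Evidently

$$
k^{-1}\min_j a_j\le h\le \min_j a_j. \tag{1}
$$

For distinct centers the minimizing memberships are [1, Theorem 3]

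$$
u_j(x)=\frac{h}{a_j}=\frac{\prod_{l\ne j}a_l}{\sum_m\prod_{l\ne m}a_l}.
$$

The last denominator never vanishes, so $u_j$ and $h$ are smooth rational functions of $(x,V)$. Put

$$
f_V(x)=\big(u_j(x)^2(x-v_j)\big)_{j=1}^k\in\mathbb R^{kd}.
$$

Then $\nabla R_X(V)=-2\sum_i f_V(x_i)$.

**Definition 1.** $X$ *realizes* $U$, with centers $V$, if the $v_j$ are distinct, $u_{ij}=u_j(x_i)$ for all $i,j$, and

$$
\sum_i f_V(x_i)=0. \tag{2}
$$

The partition $U$ is *optimal* for $X$ if, in addition, $V$ minimizes $R_X$.

Equation (2) says that $v_j$ is the mean of the data with weights $u_{ij}^2$. Thus the partitions realized by $X$ are exactly the fixed points of Dunn's iteration which have distinct centers. We do not consider fixed points with coincident centers.

## 3. Motions Which Preserve Memberships

Suppose that the centers lie on a sphere with center $c$ and radius $r$. The inversion

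$$
x^*=c+r^2\frac{x-c}{|x-c|^2}
$$

satisfies $|x^*-v_j|=r|x-v_j|/|x-c|$, and so preserves all memberships. Its effect on (2) is measured by

$$
g(x)=f_V(x^*)-f_V(x)=\big(u_j(x)^2(x^*-x)\big)_j,\qquad g(x^*)=-g(x).
$$

If $k\le d$ and the centers are affinely independent, there is also a continuous motion. Take $c$ in their affine hull, take a unit vector $e$ orthogonal to every $v_j-c$, and let

$$
\zeta(x)=(|x-c|^2-r^2)\,e-2\langle e,x-c\rangle(x-c).
$$

Expansion gives $\langle\zeta(x),x-v_j\rangle=-\langle e,x-c\rangle\,a_j(x)$. All the $a_j$ therefore change at the same relative rate along the flow of $\zeta$, and the memberships are constant. The derivative of $f_V$ along this flow is

$$
\gamma(x)=\big(u_j(x)^2\zeta(x)\big)_j .
$$

**Lemma 1.** Let the centers be distinct and let $\xi=(\xi_1,\dots,\xi_k)\in\mathbb R^{kd}$ be non-zero.

a. The map $F(z_1,\dots,z_k)=\sum_j f_V(z_j)$ vanishes at $V$, and its derivative there is the identity. The function $\xi\cdot f_V$ is not constant on any non-empty open set.

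b. When $g$ is defined, $\xi\cdot g$ is not constant on any non-empty open set.

c. When $\gamma$ is defined, $\xi\cdot\gamma$ does not vanish identically on any non-empty open set.

*Proof.* The functions are rational, so an identity on an open set holds everywhere.

a) Near $v_l$, block $l$ of $f_V$ is $x-v_l+O(|x-v_l|^3)$ and the other blocks are $O(|x-v_l|^4)$. This proves the first assertion, and shows that the gradient of $\xi\cdot f_V$ at $v_l$ is $\xi_l$.

b), c) Since $g(v_1)=0$, a constant value of $\xi\cdot g$ would be zero. After common factors are removed, the failure of either assertion gives

$$
\sum_j\frac{\langle\xi_j,p(x)\rangle}{|x-v_j|^4}\equiv0,
$$

with $p(x)=x-c$ or $p=\zeta$. In both cases the values of $p$ span $\mathbb R^d$. If $\xi_j\ne0$, the $j$th numerator is therefore a non-zero polynomial of degree at most 2. The $j$th term is then unbounded near $v_j$ while the others are bounded, a contradiction. QED

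To recover a point from its memberships we use the classical lifting of Möbius geometry [8]. Let $[\cdot,\cdot]$ be the symmetric bilinear form on $\mathbb R\times\mathbb R^d\times\mathbb R$ whose quadratic form at $(z_0,z,z_\infty)$ is $2(z_0z_\infty-|z|^2)$. It has one positive and $d+1$ negative directions. The lift $\nu(x)=(1,x,|x|^2)$ satisfies

$$
[\nu(x),\nu(y)]=|x-y|^2 .
$$

Write $\Delta_V=(|v_j-v_l|^2)_{j,l}$ and $a=(a_1,\dots,a_k)^t$. For $x$ not a center, put

$$
\rho_V(x)=a(x)/a_k(x)=\big(u_k(x)/u_j(x)\big)_j .
$$

**Lemma 2.** Suppose that $\nu(v_1),\dots,\nu(v_k)$ are linearly independent. Then $\Delta_V$ is invertible. Let $q_V(a)=a^t\Delta_V^{-1}a$.

a. If $k=d+2$, then $\nu(x)=\sum_j(\Delta_V^{-1}a(x))_j\,\nu(v_j)$ and $q_V(a(x))=0$.

b. If $k=d+1$, there is a vector $\sigma$ orthogonal to all $\nu(v_j)$ with $[\sigma,\sigma]=-1$. Whenever $\rho_V(x)=\rho$, the lift $\nu(x)$ is a multiple of one of the vectors

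$$
\sum_j(\Delta_V^{-1}\rho)_j\,\nu(v_j)\pm\sqrt{q_V(\rho)}\,\sigma. \tag{3}
$$

If also $q_V(\rho)\neq0$, dividing (3) by its first coordinate gives an analytic inverse $\psi_V$ of $\rho_V$ near $x$. Here the first $d$ coordinates of $\rho$ are the variables, and the last is 1.

*Proof.* The span of the $\nu(v_j)$ contains the positive vector $\nu(v_1)+\nu(v_2)$. Its orthogonal complement is therefore negative definite, and the Gram matrix $\Delta_V$ is invertible. The projection of $\nu(x)$ on the span is $\sum_j(\Delta_V^{-1}a(x))_j\nu(v_j)$. Together with $[\nu(x),\nu(x)]=0$, this gives part a and (3).

For nearby $\rho$, the vector (3) with the same sign is null, has non-zero first coordinate, and has product $\rho_j$ with $\nu(v_j)$. It is thus a multiple of some $\nu(z)$ with $\rho_V(z)=\rho$. This defines an analytic right inverse between spaces of dimension $d$, hence a local inverse. QED

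## 4. Inverse Problem I: Generic Data

A list of points is *free* over a field $K\subset\mathbb R$ if all its coordinates are algebraically independent over $K$. It is *generic* if it is free over $\mathbb Q$. Almost every data set is generic. We write td for transcendence degree, and we enlarge each field to contain all real numbers algebraic over it. Two standard facts will be used.

**(A)** If a list is free over $K$ and $\operatorname{td}(K'/K)\le t$, then deleting at most $t$ points leaves a list which is free over $K'$.

Indeed, adjoin the points to $K'$ one at a time. At most $t$ of them can raise the transcendence degree by less than $d$.

**(B)** A semialgebraic set defined over $K$ is a neighborhood of each of its members which is free over $K$. If such a set has dimension at most $t$ near a member $z$, then $\operatorname{td}(K(z)/K)\le t$.

The first assertion holds because no non-zero polynomial over $K$ vanishes at a free point. For the second, intersect the set with a small rational box and apply the first assertion to its coordinate projections. These are semialgebraic over $K$ by the Tarski–Seidenberg theorem [9].

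The centers depend on the data, so their genericity has to be proved.

**Lemma 3.** Let $X$ be generic with $n\ge4kd$, and let $X$ realize $U$ with centers $V$. Put $K=\mathbb Q(V)$. Then $V$ is generic, the $kd$ equations (2) have independent gradients with respect to $X$, and $\operatorname{td}(K(X)/K)=nd-kd$. Moreover, each single point $x_i$ is free over $K$.

*Proof.* By (A), some $k+1$ of the points form a free list over $K$. At any $k$ of these the Jacobian determinant of $F$ is non-zero, since by Lemma 1a it is a non-zero rational function over $K$. So (2) defines a manifold of dimension $nd-kd$ near $X$, and (B) gives

$$
nd\le\operatorname{td}(K/\mathbb Q)+\operatorname{td}(K(X)/K)\le kd+(nd-kd).
$$

Equality must hold in both terms.

Given $i$, choose the $k$ points so that they exclude $x_i$. They form an isolated solution of (2) when the other $n-k$ points are held fixed. By (B) they are algebraic over the field generated by $K$ and those points. The other $n-k$ points thus have transcendence degree $(n-k)d$ over $K$, and are free. QED

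In particular no $x_i$ is a center, so every entry of $U$ is positive. Consequently no point is a center in any other realization of $U$.

**Theorem 1.** Let $k\ge2$, let $X$ be a generic data set of $n\ge4kd$ points in $\mathbb R^d$, and let $X$ realize $U$.

a. If $k\ge d+2$, every data set in $\mathbb R^d$ which realizes $U$ is similar to $X$. Explicitly, let $b_i=(1/u_{i1},\dots,1/u_{i,d+2})^t$. Up to a scalar there is exactly one non-zero symmetric matrix $Q$ with $b_i^tQb_i=0$ for all $i$, and for a constant $\lambda$,

$$
|x_i-x_l|^2=\lambda\,\frac{b_i^tQb_l}{(\mathbf 1^tQb_i)(\mathbf 1^tQb_l)}. \tag{4}
$$

b. If $k=d+1$, every data set in $\mathbb R^d$ which realizes $U$ is similar to $X$.

c. If $k\le d$, a continuum of pairwise non-similar data sets in $\mathbb R^d$ realize $U$.

*Proof.* Let $V$ be the centers for $X$. In parts a and b, let $Y$ realize $U$ with centers $W$.

a) Consider any $d+2$ columns of $U$, and for the moment let $b_i$ and $\Delta_V$ refer to these columns. The lifts of the corresponding centers form a basis, since $V$ is generic. Hence the $b_i$ are non-zero multiples of the images of the $\nu(x_i)$ under one invertible linear map.

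Composing quadratic forms with $\nu$ gives a space of polynomials in $x$, defined over $\mathbb Q$, of dimension at most $(d+2)(d+3)/2\le n$. No non-zero member of this space vanishes at $n$ generic points. Comparison of the terms of each degree shows that only multiples of $z_0z_\infty-|z|^2$ give the zero polynomial. So $Q$ is unique up to a scalar, and by Lemma 2a it is a multiple of $\Delta_V^{-1}$. The same lemma gives

$$
|x_i-x_l|^2=a(x_i)^t\Delta_V^{-1}a(x_l),\qquad \mathbf 1^t\Delta_V^{-1}a(x_i)=1,
$$

and (4) follows.

The $b_i$ span $\mathbb R^{d+2}$, since otherwise the square of a linear form would supply a second $Q$. The corresponding $\nu(w_j)$ are therefore independent, and Lemma 2a shows that $Q$ is also a multiple of $\Delta_W^{-1}$. Thus (4) holds for $Y$ with another constant, and $Y$ is similar to $X$.

b) The proof has three steps. The first two show that $W$ is similar to $V$. This is trivial for $d=1$, so in those steps we assume $d\ge2$. Inversion refers to the circumsphere of the simplex $V$. By Lemma 3, no $x_i$ lies on this sphere or at its center. The two signs in (3) therefore give the two distinct points $x_i$ and $x_i^*$.

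*Step 1. A functional identity.* Translate $Y$ so that $w_1=0$, and put $K=\mathbb Q(V,W)$. Then $\operatorname{td}(K/\mathbb Q)\le2kd-1$. By (A) there is a set $I$ of more than $2kd$ indices such that $(x_i)_{i\in I}$ is free over $K$.

Write $\rho^i=\rho_V(x_i)=\rho_W(y_i)$. By (3), $x_i$ is algebraic over $K(\rho^i)$. For $i\in I$ the first $d$ coordinates of $\rho^i$ are consequently algebraically independent over $K$. A linear relation among the $\nu(w_j)$ could be chosen over $K$, and would give the same relation among the coordinates of $\rho^i$. So there is no such relation, and Lemma 2b applies to $W$.

It follows that every $y_i$ is algebraic over $K(x_i)$. For $i\in I$, neither $q_V(\rho^i)$ nor $q_W(\rho^i)$ vanishes. Hence $\phi_i=\psi_W\circ\rho_V$, with the appropriate branch, is an analytic local diffeomorphism taking $x_i$ to $y_i$. It is semialgebraic over $K$.

Equation (2) for $X$ and for $Y$ shows that the vector

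$$
\sum_{i\in I}\big(f_V(x_i),\,f_W(\phi_i(x_i))\big)\in\mathbb R^{2kd} \tag{5}
$$

has its coordinates in $K'=K(x_i:i\notin I)$. Suppose that the derivative of (5) with respect to $(x_i)_{i\in I}$ had rank $2kd$. Applying (B) over $K'$ to the level set of (5), we would obtain

$$
nd\le(2kd-1)+(n-|I|)d+(|I|d-2kd)=nd-1 .
$$

The rank is therefore smaller, and there is a pair $(\xi,\eta)\ne0$ such that the gradient of $\xi\cdot f_V-\eta\cdot f_W\circ\phi_i$ vanishes at $x_i$ for every $i\in I$. Since $|I|>2kd$, (A) shows that one of these $x_i$ is free over $K(\xi,\eta)$. By (B) the gradient vanishes throughout a neighborhood of that point. Thus, near $\rho^i$,

$$
\xi\cdot f_V(\psi_V(\rho))=\eta\cdot f_W(\psi_W(\rho))+\text{const}. \tag{6}
$$

Here $\xi\ne0$, since otherwise Lemma 1a would give $\eta=0$ as well.

*Step 2. The shape of the centers.* Let $E$ be the field of real rational functions of $\rho_1,\dots,\rho_d$. By (3), the left side of (6) has the form $p_0+p_1\sqrt{q_V}$ with $p_0,p_1\in E$. Changing the sign of the root replaces $x=\psi_V(\rho)$ by $x^*$. If $p_1$ were zero, $\xi\cdot g$ would vanish on an open set, contrary to Lemma 1b.

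The right side of (6) belongs to $E(\sqrt{q_W})$. Hence

$$
\sqrt{q_V}=p_2+p_3\sqrt{q_W},\qquad p_2,p_3\in E .
$$

The forms $q_V$ and $q_W$ are non-singular in $k\ge3$ variables. They are therefore irreducible, and they remain irreducible quadratic polynomials when $\rho_k=1$. Neither is a square in $E$. Squaring now gives $p_2p_3=0$ with $p_3\ne0$, so $q_V=p_3^2q_W$. By unique factorization $p_3$ is constant. Thus $\Delta_W$ is a positive multiple of $\Delta_V$, and $W$ is similar to $V$.

*Step 3. The $n$ signs.* Apply a similarity to $Y$ so that $W=V$. Then $y_i\in\{x_i,x_i^*\}$ for every $i$. Suppose that $S=\{i:y_i=x_i^*\}$ is non-empty. Subtraction of the two equations (2) gives $\sum_{i\in S}g(x_i)=0$.

Let $g_1$ be the first scalar coordinate of $g$. It is unbounded near $c$, because $u_1(c)=1/k$. If the gradient of $\sum_{i\in S}g_1(x_i)$ were independent of the gradients of (2), then (B) would bound the transcendence degree of $X$ over $\mathbb Q(V)$ by $nd-kd-1$. This contradicts Lemma 3. So there is a $\xi\in\mathbb R^{kd}$ with

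$$
\nabla(\xi\cdot f_V)(x_i)=\begin{cases}\nabla g_1(x_i),& i\in S,\\ 0,& i\notin S.\end{cases}
$$

By (A), some $x_i$ is free over $\mathbb Q(V,\xi)$.

If $i\in S$, the rational function $g_1-\xi\cdot f_V$ is constant. This is impossible, since $f_V$ is bounded near $c$.

If $i\notin S$, then $\xi\cdot f_V$ is constant, and $\xi=0$ by Lemma 1a. Now $\nabla g_1(x_l)=0$ for any $l\in S$. By Lemma 3 the point $x_l$ is free over $\mathbb Q(V)$, so $g_1$ is constant, which is again impossible.

Hence $S$ is empty and $Y=X$.

c) The generic centers are affinely independent. Choose $e$ with coordinates in $K=\mathbb Q(V)$. By Lemma 1c, $\det(\gamma(z_1),\dots,\gamma(z_{kd}))$ is a non-zero rational function over $K$. By (A), some $kd$ data points therefore have independent vectors $\gamma(x_i)$.

Move one further point $x_l$ a short distance along the flow of $\zeta$. It does move, since $\zeta(x_l)\ne0$ by Lemma 3. By the implicit function theorem, (2) can be restored by moving the $kd$ chosen points along their flow lines. All the resulting data sets realize $U$. They are pairwise non-similar, because at least $d+1$ generic points have stayed fixed. QED

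**Corollary 1.** If $k>d$ and $n\ge4kd$, there is a function of the membership matrix which equals $\bar\beta(X)$ for almost every $X\in(\mathbb R^d)^n$ and every $U$ which $X$ realizes.

The fixed point need not be optimal, and it need not resemble the clusters of $X$. On the other hand, Theorem 1 concerns exact memberships. We claim neither numerical stability nor an efficient reconstruction in case b, and we have not optimized the bound $4kd$.

## 5. Inverse Problem II: Twin Data Sets

A deformation of the data might be too small to matter, and a fixed point might be far from optimal. We now remove both objections.

**Definition 2.** Two data sets are *twins* if each has a unique minimizer of the fuzzy criterion, up to the order of the centers, and their optimal membership matrices are identical.

**Lemma 4.** Let $v_1,\dots,v_k$ be distinct unit vectors, and let $*$ denote inversion in the unit sphere. Let $A$ and $Z$ be finite sets, with $0\notin Z$ and with $A$ disjoint from $Z\cup Z^*$. Let $\varepsilon>0$ and integers $m_1,\dots,m_k$ be given.

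a. For every sufficiently large $M$ there are twins $X$ and $Y$, with optimal centers $V$, obtained from $A\cup Z$ and from $A\cup Z^*$ respectively by adding $M+m_j$ points within $\varepsilon$ of each $v_j$.

b. If $k\le d$ and $V$ is a regular simplex centered at 0, the twins can be chosen so that there is a diffeomorphism between neighborhoods of $X$ and $Y$ which takes $X$ to $Y$ and takes every data set to a twin.

*Proof.* a) We first cancel the effect of inverting $Z$. Let $O$ be the open set of $x$ for which both $x$ and $x^*$ are at distance less than $\varepsilon$ from $v_1$. By Lemma 1b, the images of the derivatives of $g$ at the points of $O\cap\{|x|<1\}$ span $\mathbb R^{kd}$. Hence, for some $t$, the map

$$
\Gamma(p_1,\dots,p_t)=\sum_l g(p_l)
$$

is a submersion on a non-empty open set $\Omega$ of lists of distinct points of $O\cap\{|x|<1\}$. The image $\Gamma(\Omega)$ contains a ball of some radius $\theta>0$.

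Remove from $\Omega$ the lists for which some entry, or its inverse, lies in a prescribed finite set. The image of the remaining lists is open and dense in $\Gamma(\Omega)$. It therefore meets its translate by any $w$ with $|w|<\theta$, and so

$$
w=\Gamma(p)-\Gamma(p')=\sum_l g(p_l)+\sum_l g\big((p_l')^*\big).
$$

These $2t$ points are distinct, since the first $t$ are inside the sphere and the others are outside. Write $-\sum_{z\in Z}g(z)$ as a sum of such short vectors $w$, and at each stage avoid $A$, $Z$ and all points already used. We obtain a finite set $P\subset O$ with

$$
\sum_{z\in Z\cup P}g(z)=0 .
$$

The lists $A\cup Z\cup P$ and $A\cup Z^*\cup P^*$ have the same memberships relative to $V$, and the same sum of $f_V$. Add common points near the centers until the number added near $v_j$, counting $P$, is $M_0+m_j$ for some $M_0$. Let $F_0$ be the common sum of $f_V$ at this stage.

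We next enforce (2). Put $N=M-M_0$ and choose $s_1,\dots,s_N\in\mathbb R^{kd}$ with

$$
\sum_l s_l=-F_0,\qquad |s_l|<(|F_0|+1)/N .
$$

For large $N$, Lemma 1a provides lists $F^{-1}(s_l)$, each with one point within $O(1/N)$ of each center. Add all of them to both data sets. For $N\ge3$ any two of the $s_l$ can be varied independently, so all points can be made distinct. The resulting $X$ and $Y$ realize the same matrix, with centers $V$.

It remains to prove optimality. The number of earlier points does not depend on $N$, so $R_X(V)=O(1)$. Suppose that $R_X(V')\le R_X(V)$. Among the last $N$ points added near $v_j$, one has $h(x;V')=O(1/N)$. By (1), some center of $V'$ is within $O(N^{-1/2})$ of $v_j$. After reordering, $|V'-V|=O(N^{-1/2})$.

The Hessian of $\sum_j h(z_j;V')$ with respect to $V'$ is twice the identity at $z=V'=V$. Hence, on a fixed ball about $V$, the least eigenvalue of the Hessian of $R_X$ is at least $N-O(1)$. For large $N$ the critical point $V$ is therefore the unique minimizer. The same argument applies to $Y$.

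b) By Lemma 1c, we may include among the common points $kd$ points whose vectors $\gamma$ are independent. Fix a large $N$. The last two paragraphs apply to all data sets sufficiently near $X$ or $Y$. For each of these, any critical point in the fixed ball is the unique minimizer. By the implicit function theorem such a point exists and depends smoothly on the data.

Let $X'$ be near $X$, with optimal centers $V'$. Choose $c,r,e$ as smooth functions of $V'$. Invert, in the new sphere, the points whose labels belong to $Z\cup P$. Then move the $kd$ distinguished points along the new field $\zeta$ until (2) holds for $V'$. The implicit function theorem gives unique small flow times, depending smoothly on $X'$.

The resulting $Y'$ is near $Y$, has the same memberships as $X'$, and has $V'$ as a critical point. It is thus a twin of $X'$. The same construction starting from $Y'$ undoes the inversions and, by uniqueness, the flows. So the two constructions are mutually inverse smooth maps. QED

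**Theorem 2.** Let $2\le k\le d+1$ and $b>1$. For every sufficiently large multiple $n$ of $k$, there are twins $X,Y$ of $n$ points in $\mathbb R^d$ of each of the following kinds.

a. $\bar\beta(X)>b$, while $\bar\beta(Y)\le\bar\alpha(Y)<1/b$.

b. $X$ consists of $k$ CWS clusters of equal size, which are correctly identified by largest membership, and $\bar\beta(X)>5/4$. However, $\bar\beta(Y)\le\bar\alpha(Y)<1$.

c. Both data sets consist of $k$ CWS clusters of equal size, with $\bar\beta(Y)>b$ and $\bar\beta(X)>(2-1/b)\,\bar\beta(Y)$.

If $k\le d$, then in each case there is a diffeomorphism between two non-empty open sets of data which pairs twins of that kind.

*Proof.* We apply Lemma 4 to a regular simplex $V$ of unit vectors centered at 0. Thus $\langle v_j,v_l\rangle<0$ and $|v_j-v_l|>\sqrt2$ for $j\ne l$. Take $m_1=-|A|-|Z|$ and $m_j=0$ for $j>1$, so that $n=kM$.

a) Let $\varepsilon=\delta\le1/(2k)$. Let $A$ be a finite subset of the unit ball which comes within $\delta$ of every point of the ball. Let $Z=\{Lv_1,2Lv_1,\dots,(k-1)Lv_1\}$, with $L$ large.

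Partition $X$ into the singletons of $Z$ and the remainder, which lies in the ball of radius 2. This gives $\bar\beta(X)\ge(L-2)/4$.

In $Y$ the set $Z^*$ lies inside the unit ball, so any two points are joined by a chain with steps at most $2\delta$. Every $k$-partition therefore has two classes at distance at most $2\delta$. Also, $A$ contains $k+1$ points at mutual distances at least $2/k-2\delta\ge1/k$, so some class has diameter at least $1/k$. Thus $\bar\alpha(Y)\le2k\delta$. Take $\delta$ small and $L$ large.

b) Take $A=\{v_1/4\}$, $Z=\{2v_1/5\}$ and $\varepsilon=1/100$. Assign each point of $X$ to its nearest center, that is, to the center of largest membership. The classes have $M$ points each. Their diameters are at most $3/4+\varepsilon$, and their convex hulls are at least $1-2\varepsilon$ apart. So $\bar\beta(X)>5/4$.

Suppose that a $k$-partition of $Y$ has $\alpha\ge1$ and largest diameter $D$. Points at distance less than $D$ then belong to the same class. The point $5v_1/2$, together with one point near each center, gives $k+1$ points at mutual distances at least $\sqrt2-2\varepsilon$. Hence $D\ge\sqrt2-2\varepsilon>5/4+\varepsilon$.

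It follows that every point except possibly $5v_1/2$ is in the class of $v_1/4$. This forces $k=2$ and $v_2=-v_1$. But then $D\ge2-2\varepsilon>3/2+\varepsilon$, so the remaining point is in that class too, a contradiction.

c) Take $A=\{(1-\delta)v_1\}$, $Z=\{v_1/(1+\delta)\}$ and $\varepsilon=\delta^2$. In the nearest-center partitions, the largest diameter is $\delta+O(\delta^2)$ for $X$ and $2\delta$ for $Y$. In both, the numerator of $\beta$ is $|v_1-v_2|+O(\delta)$. For small $\delta$ these are the unique CWS partitions. As $\delta\to0$, both indices tend to infinity and their ratio tends to 2.

The last assertion follows from Lemma 4b, since all the stated properties persist under small perturbations. QED

**Corollary 2.** Let $2\le k\le d$, and let $n$ be a sufficiently large multiple of $k$. Any rule which decides from the optimal membership matrix whether $k$ CWS clusters are present is wrong on a subset of $(\mathbb R^d)^n$ which is not of measure zero.

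*Proof.* The rule errs on one member of each pair in Theorem 2b, and diffeomorphisms preserve sets of measure zero. QED

Corollaries 1 and 2 show that $k=d+1$ is the exact threshold for almost sure detection from memberships, for fixed points with distinct centers. The proofs of Theorem 2a and 2c use only that the centers are distinct unit vectors. Twins of these two kinds therefore exist for every $k\ge2$ when $d\ge2$, and the word "generic" cannot be omitted from Theorem 1.

In Theorem 2a the CWS clusters have very different sizes, a situation known to mislead the fuzzy algorithm [1], [10]. The theorem adds that no further processing of the memberships can repair the error. For balanced clusters the ambiguity is much smaller, and we now show that Theorem 2c gives its exact asymptotic extent.

Let $C_j$ be the set of rows of $U$ whose largest entry is in column $j$. Define $e_{jj}=1$ and

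$$
e_{jl}=\max_{i\in C_j}\sqrt{u_{il}/u_{ij}}\quad(j\ne l),\qquad
s(U)=\min_{j,\ p\ne q}\ \frac{e_{pj}}{e_{jp}\,e_{pq}} .
$$

**Theorem 3.** For every $k\ge2$ and $\kappa\ge1$ there is a constant $C$, independent of $n$ and $d$, with the following property. Suppose that $\bar\beta(X)\ge C$, and that the CWS clusters of $X$ have at least two points each and sizes within a factor $\kappa$ of one another. Then every minimizer of the fuzzy criterion has distinct centers, and its membership matrix satisfies

$$
\bar\beta(X)-C\le s(U)\le2\bar\beta(X)+C. \tag{7}
$$

No function of $U$ satisfies (7) with 2 replaced by a smaller number, whatever the constant $C$. If $k\le d$, this remains true when a set of data of measure zero is disregarded.

*Proof.* Put $b=\bar\beta(X)$, and scale $X$ so that the largest cluster diameter is 1. Implied constants depend only on $k$ and $\kappa$.

Placing a center at one point of each cluster gives $R_X\le n$. Each cluster has at least $n/(k\kappa)$ points, so at a minimizer $V$ it contains a point with $h\le k\kappa$. By (1), some center is within $k\sqrt\kappa$ of that point. For large $b$ these centers are distinct, and we may label them so that $|x-v_j|=O(1)$ on the cluster $X_j$. Thus $C_j$ indexes $X_j$.

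Put $D_{jl}=|v_j-v_l|$ and $r_j=\max_{x\in X_j}|x-v_j|>0$. Then $\min_{j\ne l}D_{jl}=b+O(1)$. Since $\sqrt{u_l(x)/u_j(x)}=|x-v_j|/|x-v_l|$, we have $e_{jl}=(1+O(1/b))\,r_j/D_{jl}$ for $j\ne l$. Substitution gives

$$
s(U)=\big(1+O(1/b)\big)\frac{b}{\max_j r_j}. \tag{8}
$$

The triangle inequality gives $\max_j r_j\ge1/2$.

For a data point $x\notin X_j$ we have $u_j(x)=O(|x-v_j|^{-2})$, and so $u_j(x)^2|x-v_j|=O(b^{-3})$. On the other hand, $\sum_{x\in X_j}u_j(x)^2\ge n/(k^3\kappa)$. By (2), the center $v_j$ is within $O(b^{-3})$ of a weighted mean of $X_j$. Hence $\max_j r_j\le1+O(b^{-3})$, and (7) follows from (8).

Finally, an estimate with factor $\lambda<2$ would give $\bar\beta(X)-C\le\lambda\bar\beta(Y)+C$ for the twins of Theorem 2c. This is false for large $b$. Sets of measure zero are handled as in Corollary 2. QED

## 6. A Numerical Example

The inversion mechanism can be seen with 18 points on the line. Take $k=2$ and centers $\pm1$, so that $x^*=1/x$. For $0<m<40$, consider the pair of points $\pm x$ with $x^2=m/(40-m)$. Its contribution to (2) at the center $+1$ is

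$$
\frac{(x^2-1)(3x^2+1)}{2(x^2+1)^2}=\frac{m^2-400}{800},
$$

and its contribution at $-1$ is the negative of this. Nine such pairs therefore give a fixed point exactly when $\sum m^2=3600$. Inversion replaces $m$ by $40-m$.

TABLE 1. The positive halves of two symmetric data sets, and their common memberships in the cluster with center $+1$

| $m$ for $X$ | $m$ for $Y$ | $x_i$ | $y_i$ | membership |
|---|---|---|---|---|
| 12 | 12 | .655 | .655 | .958 |
| 14 | 14 | .734 | .734 | .977 |
| 17 | 17 | .860 | .860 | .994 |
| 18 | 18 | .905 | .905 | .997 |
| 19 | 19 | .951 | .951 | .999 |
| 30 | 30 | 1.732 | 1.732 | .933 |
| 13 | 27 | .694 | 1.441 | .968 |
| 16 | 24 | .816 | 1.225 | .990 |
| 31 | 9 | 1.856 | .539 | .918 |

The first six values of $m^2$ sum to 2214, and

$$
13^2+16^2+31^2=27^2+24^2+9^2=1386 .
$$

The two data sets thus realize exactly the same fuzzy partition, in which every point has a membership above .91. Nevertheless

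$$
\bar\beta(X)=\frac{2\sqrt{3/7}}{\sqrt{31/9}-\sqrt{3/7}}\approx1.09,\qquad
\bar\beta(Y)=\frac{2\sqrt{9/31}}{\sqrt3-\sqrt{9/31}}\approx.90 .
$$

So $X$ consists of two CWS clusters and $Y$ does not. For this small example we assert only the fixed point property; globally optimal examples are supplied by Theorem 2. Since $k=d+1$ here, the example rests on an exact arithmetic coincidence. Theorem 2 shows that for two clusters in the plane, twins occur on open sets.
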